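# Multi-sensor State Estimation over Lossy Channels with Finite Coding Alphabets: Mahler Measure and the Length of the Coding Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that send periodic linear combinations of their last $L$ measurements over lossy channels approach the best possible stability condition as the period $P$ grows, provided the coefficients are drawn from a continuous distribution. We ask what happens when the coefficients lie in a finite alphabet. If a packet is too short to resolve a critical group of modes, a loss remains that no period removes. For plants with rational matrices, and integer alphabets above an explicit size, we show that the least loss is $e^{-\eta L}+1/P$, up to factors polynomial in $L$. The exponent $\eta$ is an explicit function of the packet dimensions and of the number-theoretic Mahler measure of the eigenvalues. For arbitrary real plants, two letters suffice for exponential decay in $L$, given long enough periods. This decay is uniformly exponential over all plants of order at most $n$, where $n\ge4$, if and only if Lehmer's conjecture is true.

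**Key words:** Networked state estimation, Packet loss, Linear coding, Finite alphabets, Mahler measure.

## 1 Introduction

We study the remote estimation of an unstable linear system observed by several sensors. Each sensor forms a linear combination of its recent measurements and sends it over a channel that drops packets at random. In a fixed-point or multiplier-free implementation, the coefficients of this combination take finitely many values. Our subject is the channel reliability lost through this restriction.

Kalman filtering with independent losses has a critical loss rate [3]. That rate can worsen when the ratio of two eigenvalues is a root of unity, since a positive fraction of the measurements may then be redundant [2,4]. Sending local state estimates avoids the problem at the cost of longer packets [5,6]. Linear temporal coding [7,8,9] keeps the packets short.

The closest work is that of Sui, Marelli, Sun and Fu [1]. They treat several sensors with codes of window $L$, period $P$ and packet dimensions $c_i$. With coefficients drawn from an absolutely continuous law and $L$ at least the state dimension, their stability condition tends to the best possible one as $P\to\infty$. The limit depends on neither $L$ nor the $c_i$. To our knowledge, the corresponding question for finite alphabets has not been studied.

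Our contributions are as follows.

1. For rational plants and large enough integer alphabets, we find the least coding loss as a joint function of $L$, $P$ and the $c_i$, up to factors polynomial in $L$. Any number of sensors and any Jordan structure are allowed (Theorem 10).
2. For every real plant, we bound the loss of a two-letter code generated by coin flips. We prove that uniformly exponential decay is equivalent to Lehmer's conjecture, and give a slightly weaker uniform bound unconditionally (Theorems 14 and 15).
3. Drawing coefficients independently, as one may with a continuous law, can be strictly suboptimal. We prove this for rational plants and a class of integer laws (Proposition 16), and for all bounded integer laws in an example.

Two lines of mathematics lie behind the proofs. The first is the covering of lattice points by subspaces [10,11,12], recently studied over number fields in [13]. For scalar packets, the factor $d/(d-1)$ in our exponent is that of Bárány, Harcos, Pach and Tardos [10]. We need a version for tuples of points that serves several number fields at once.

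The second is the work of Breuillard and Varjú [14]. They bound the Shannon entropy of $\sum\pm\lambda^l$ in terms of the Mahler measure, and deduce that Lehmer's conjecture is equivalent to a conjecture on the growth of groups. Theorem 15 follows that model. It needs a bound on the largest atom, for general exponential sums, which we obtain from an inequality of Regev and Stephens-Davidowitz [15].

Section 2 states the problem, and Section 3 reduces it to counting uninformative packets. Section 4 contains the main results. Section 5 compares designed and independent coefficients, Section 6 gives an example, and Section 7 concludes. The longer proofs are in the Appendix.

**Notation 1.** For $f=b\prod_j(x-\theta_j)$, the Mahler measure is $M(f)=|b|\prod_j\max(1,|\theta_j|)$, and $\|f\|_1$ is the sum of the absolute values of the coefficients. For algebraic $\theta$, $M(\theta)$ is the measure of its primitive minimal polynomial over $\mathbb Z$. Logarithms are natural, and $L\ge2$. The letter $\kappa$ denotes positive constants that may change from line to line. They may depend on the plant, channels, packet dimensions and alphabet, but not on $L$ or $P$.

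## 2 Problem statement

Consider
$$x_{t+1}=Ax_t+w_t\in\mathbb R^n,\qquad y^i_t=C^ix_t+v^i_t\in\mathbb R^{m_i},\qquad i=1,\dots,I.$$
The noises are independent, white and Gaussian, with positive definite covariances. The system is detectable from all sensors together, and $A$ has an eigenvalue of modulus greater than one.

Fix a finite alphabet $\mathcal A\subset\mathbb R$ with at least two letters, and dimensions $1\le c_i\le m_i$. Let $\mathcal H_i$ be the set of tuples $H=(H_1,\dots,H_L)$ of $c_i\times m_i$ matrices over $\mathcal A$. A *code* consists of $P$-periodic sequences $H^i_t\in\mathcal H_i$. Sensor $i$ sends
$$z^i_t=\sum_{l=1}^L H^i_{t,l}\,y^i_{t-l+1}.$$
This packet is lost with probability $q_i\in(0,1)$, independently of everything else. The minimum mean-square error estimator is *stable* if its expected error covariance stays bounded in the sense of [1]. Put
$$G^i(H)=\sum_{l=1}^L H_lC^iA^{L-l}.$$

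Group the eigenvalues of modulus greater than one into *blocks* $k=1,\dots,K$. Two eigenvalues share a block when their ratio is a root of unity. Let $a_k$ be the modulus in block $k$. Fix $\iota\ge1$ such that, for each $k$, all eigenvalues in block $k$ have the same $\iota$-th power $\mu_k$. Let $X_k\subset\mathbb C^n$ be the sum of their generalized eigenspaces, and let $E_k=\ker(A^\iota-\mu_k\mathrm{Id})$ be the sum of their eigenspaces.

Let $\mathcal N_{k,T}$ be the event that some nonzero $u\in X_k$ satisfies $G^i(H^i_t)A^tu=0$ for every received packet $(i,t)$ with $0\le t<T$. The *unreliability measure* is
$$\Phi_k=\limsup_{T\to\infty}\mathbb P(\mathcal N_{k,T})^{1/T}.$$
In [1] this is also maximized over the starting time. The proof of Lemma 6 shows that the starting time has no effect.

**Theorem 2** ([1, Section 4.1], based on [2]). *Define $\Phi_k$ in the same way for any blocks of modulus one. The estimator is stable if $\max_k a_k^2\Phi_k<1$, and unstable if $\max_k a_k^2\Phi_k>1$.*

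**Remark 3.** For a block of modulus one, whether $\Phi_k<1$ does not depend on the loss rates, by the proof of Lemma 6. Only blocks with $a_k>1$ constrain the channels, and we consider only these from now on.

For $v\in E_k$, let $S(v)$ be the set of sensors $i$ such that $C^iA^tv\ne0$ for some $t\ge0$. Then $S(Av)=S(v)$, and detectability gives $S(v)\neq\emptyset$ for $v\ne0$. Put
$$\Phi_k^\circ=\max_{0\ne v\in E_k}\ \prod_{i\in S(v)}q_i .$$
Every code has $\Phi_k\ge\Phi_k^\circ$, because $v$ goes unseen if all packets from $S(v)$ are lost. The number $\Phi^\circ_k$ is the limit obtained in [1] with continuous coefficients.

**Definition 4.** The *coding loss* $\varepsilon_k\in[0,1]$ is defined by $\Phi_k=(\Phi_k^\circ)^{1-\varepsilon_k}$.

Thus the code has the stability condition of an ideal code that wastes a fraction $\varepsilon_k$ of its transmissions.

**Definition 5.** A set $S=S(v)$ attaining $\Phi_k^\circ$ is *critical*. For such a set let
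$$V_S=\{v\in E_k:S(v)\subset S\},\qquad d_S=\dim V_S.$$
A pair $(S,i)$ is *narrow* for block $k$ if $S$ is critical, $i\in S$ and $c_i<d_S$.

The subspace $V_S$ is $A$-invariant. Each of its nonzero vectors has $S(v)=S$, since a smaller set would give a larger product. Our goal is to find how small $\varepsilon_k$ can be made.

## 3 The unreliability measure of a periodic code

Call the packet $(i,t)$ *blind* to $v\in E_k$ if $G^i(H^i_t)A^tv=0$. This property is $\iota P$-periodic in $t$. Let $\delta_i(v)$ be the fraction of times at which it holds.

**Lemma 6.** *For every code,*
$$\Phi_k=\max_{0\ne v\in E_k}\ \prod_{i\in S(v)}q_i^{\,1-\delta_i(v)}.$$

**Proof.** See Appendix A. ∎

The next lemma gives all our lower bounds.

**Lemma 7.** *Let $S$ be critical and $i\in S$. Suppose a finite set $\mathcal Z\subset V_S\setminus\{0\}$ contains a null vector of $G^i(H)$ for each $H\in\mathcal H_i$. Then every code has*
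$$\varepsilon_k\ge\kappa^{-1}\max\{1/|\mathcal Z|,\,1/P\}.$$

**Proof.** At the times $t=0,\iota,\dots,(P-1)\iota$, the matrix $A^t$ acts on $E_k$ as a scalar. So at least $\lceil P/|\mathcal Z|\rceil$ of the corresponding packets are blind to a single $v\in\mathcal Z$. Hence $\delta_i(v)\ge\iota^{-1}\max\{1/|\mathcal Z|,1/P\}$. Lemma 6 gives $\Phi_k\ge\Phi_k^\circ q_i^{-\delta_i(v)}$, that is, $\varepsilon_k\ge\delta_i(v)\log q_i/\log\Phi_k^\circ$. ∎

For upper bounds we sample a code from laws $\nu_i$ on $\mathcal H_i$. Put
$$\beta_i(v)=\max_{0\le r<\iota}\nu_i\{H:G^i(H)A^rv=0\}.$$

**Lemma 8.** *Draw $H^i_0,\dots,H^i_{P-1}$ independently from $\nu_i$. With probability at least $1-2^{-L}$, for all $i$, $k$ and $v\in E_k$,*
$$\delta_i(v)\le2\beta_i(v)+\kappa L/P,$$
*and $\delta_i(v)=0$ whenever $\beta_i(v)=0$. The constant does not depend on the $\nu_i$.*

**Proof.** See Appendix A. ∎

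## 4 Stability analysis with a finite alphabet

### 4.1 The exact exponent for rational plants

**Assumption 9.** The matrices $A$ and $C^i$ are rational, and $\mathcal A\subset\mathbb Z$.

Fixed-point alphabets are covered by rescaling. Define
$$h_k=\frac{\log M(\mu_k)}{\iota},\qquad 
\eta_k=h_k\min_{(S,i)\ \mathrm{narrow}}\frac{c_i\,d_S}{d_S-c_i}.\tag{1}$$
We have $h_k\ge\log a_k>0$. Identity (5) in Appendix C shows that $h_k$ does not depend on the choice of $\iota$.

Let $F$ be the product of the distinct primitive minimal polynomials of the eigenvalues of modulus greater than one. Call the alphabet *ample* if it contains $\{-B,\dots,B\}$ for an integer $B$ with $2B+1\ge\|F\|_1$.

**Theorem 10.** *Let Assumption 9 hold.*

*(a) If block $k$ has a narrow pair, then every code satisfies*
$$\varepsilon_k\ge L^{-\kappa}\left(e^{-\eta_kL}+1/P\right).$$

*(b) Suppose the alphabet is ample. For all sufficiently large $L$ and all $P$, there is a single code such that*
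$$\varepsilon_k\le L^{\kappa}\left(e^{-\eta_kL}+1/P\right)$$
*for every block with a narrow pair. If $P\ge\kappa L$, this code also has $\varepsilon_k=0$ for every other block.*

The proof rests on the following lemma. Write $\mathbb K=\mathbb Q(\mu_k)$. Call a nonzero subspace $V\subset E_k$ *visible to sensor $i$* if it is $A$-invariant, has a basis in $\mathbb K^n$, and satisfies $i\in S(v)$ for all nonzero $v\in V$.

**Lemma 11.** *Under Assumption 9, let $V$ be visible to sensor $i$. Put $d=\dim V$, $c=c_i$ and $N=e^{h_kL}$.*

*(a) For fixed $v\in V\cap\mathbb K^n$, each entry of $G^i(H)v$ takes at most $L^\kappa N$ values as $H$ ranges over $\mathcal H_i$.*

*(b) If $c<d$, there is a set of at most $L^\kappa N^{cd/(d-c)}$ nonzero vectors of $V$ that contains a null vector of every $G^i(H)$.*

*(c) Suppose the alphabet is ample and $L$ is large. There are a law $\pi_i$ on $\mathcal H_i$, which does not depend on $k$ or $V$, and a set $\mathcal B_V$ with $\pi_i(\mathcal B_V)\le1/L$, such that for every nonzero $v\in V$,*
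$$\pi_i\{H\notin\mathcal B_V:G^i(H)v=0\}\le
\begin{cases}L^\kappa N^{-cd/(d-c)},&c<d,\\ 0,&c\ge d.\end{cases}$$

**Proof.** See Appendix C. ∎

**Proof of Theorem 10.** For critical $S$, the space $V_S$ is cut out by linear equations over $\mathbb K$. It is therefore visible to each $i\in S$. Part (a) follows from Lemmas 7 and 11(b), applied to the pair attaining the minimum in (1).

For (b), note that $A$ acts semisimply on $E_k\cap\mathbb K^n$, since $x^\iota-\mu_k$ has distinct roots. So $\{v\in E_k:i\notin S(v)\}$ has an invariant complement $V_k^i$ in $E_k$ that is defined over $\mathbb K$. If it is nonzero, it is visible to sensor $i$.

Apply Lemma 11(c), in every block, to each nonzero $V_k^i$ and to each $V_S$ with $S\ni i$ critical. Let $\nu_i$ be $\pi_i$ conditioned to avoid all the resulting sets $\mathcal B_V$. Their number does not depend on $L$. For large $L$, the conditioning therefore multiplies probabilities by at most two.

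If $i\in S(v)$, then $v$ has a nonzero component in $V^i_k$, and this component determines $G^i(H)A^rv$. Hence $\beta_i(v)\to0$ as $L\to\infty$, uniformly over such $v$.

Choose $\delta_0>0$ so that $\prod_{i\in S(v)}q_i^{1-\delta_0}\le\Phi_k^\circ$ whenever $v\neq0$ and $S(v)$ is not critical. This is possible because there are finitely many sets. Take a code from Lemma 8. If $L$ and $P/L$ exceed suitable constants, then $\delta_i(v)\le\delta_0$ for all $v$ and all $i\in S(v)$. Lemma 6 then gives
$$\varepsilon_k\le\max\{\delta_i(v):S(v)\text{ critical},\ i\in S(v)\}.$$
By Lemmas 8 and 11(c), a term of this maximum is zero if $(S(v),i)$ is not narrow. Otherwise it is at most $L^\kappa e^{-\eta_kL}+\kappa L/P$.

If $P/L$ does not exceed the chosen constant, the claimed inequality follows from $\varepsilon_k\le1$. ∎

**Remark 12.** For an ample alphabet and a block with a narrow pair, the shortest window that achieves loss $\varepsilon$ is
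$$\eta_k^{-1}\log(1/\varepsilon)+O(\log\log(1/\varepsilon)).$$
The packet dimension, which is absent from the continuous limit, enters through $c_id_S/(d_S-c_i)$. Doubling $c_i$ more than doubles this factor.

### 4.2 Arbitrary plants and alphabets

We now drop Assumption 9. Put $M_L(\lambda)=M(\lambda)$ if $\lambda$ is algebraic of degree less than $L$, and $M_L(\lambda)=\infty$ otherwise. Let
$$s_L(\lambda)=\min\{1,\log M_L(\lambda)\}.$$

**Lemma 13.** *Let $y_l=\sum_jb_j\lambda_j^l$, with at most $n$ distinct nonzero $\lambda_j\in\mathbb C$ and $b_1\neq0$. Let $\xi_l$ be independent and uniform on two distinct real numbers. For $L\ge n$,*
$$\sup_{x\in\mathbb C}\mathbb P\Big(\sum_{l=0}^{L-1}\xi_ly_l=x\Big)\le\exp\Big(-\frac{L-n+1}{5n}\,s_L(\lambda_1)\Big).$$

**Proof.** See Appendix D. ∎

**Theorem 14.** *(a) If $(S,i)$ is narrow for block $k$, then $\varepsilon_k\ge\kappa^{-1}|\mathcal A|^{-c_im_iL}$ for every code, whatever its period.*

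*(b) Let $L\ge n$. Choose all coefficients of one period independently and uniformly from two fixed letters. With probability at least $1-2^{-L}$, for all $k$,*
$$\varepsilon_k\le2\exp\Big(-\frac{L-n+1}{5n}\min_{\lambda\text{ in block }k}s_L(\lambda)\Big)+\frac{\kappa L}{P}.\tag{2}$$

**Proof.** For (a), each $G^i(H)$ has a nonzero null vector in $V_S$, because $c_i<d_S$. Choose one for each $H$ and apply Lemma 7.

For (b), let $i\in S(v)$ and $r\ge0$. Some coordinate of the sequence $l\mapsto C^iA^{l+r}v$ is a nonzero exponential sum in the eigenvalues of the block. In the first entry of $G^i(H)A^rv$, condition on the coefficients of the other coordinates and apply Lemma 13. This bounds $\beta_i(v)$ by the exponential in (2). Lemma 6 gives $\varepsilon_k\le\max\{\delta_i(v):i\in S(v)\}$, and Lemma 8 completes the proof. ∎

Since $M_L(\lambda)\ge|\lambda|$, the minimum in (2) is at least $\min\{1,\log a_k\}$. This gives a bound that requires no arithmetic, but it degenerates as $a_k\to1$. We next ask whether the true rate degenerates too.

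Let
$$\Delta_n(L)=\sup\ \inf\ \max_k\varepsilon_k.$$
The supremum is over all plants of order at most $n$, with any sensors, packet dimensions and loss rates. The infimum is over all codes over $\mathcal A$ with window $L$ and any period.

Lehmer's conjecture states that the values $M(\theta)>1$ are bounded away from $1$. To our knowledge it remains open.

**Theorem 15.** *Fix any finite alphabet with at least two letters.*

*(a) There is an absolute constant $\sigma_0>0$ such that, for $L\ge n$,*
$$\Delta_n(L)\le2\exp\Big(-\frac{\sigma_0(L-n+1)}{n\log^3(2L)}\Big).$$

*(b) Let $n\ge4$. There exists $\sigma>0$ with $\Delta_n(L)\le e^{-\sigma L}$ for all large $L$ if and only if Lehmer's conjecture is true.*

**Proof.** Dobrowolski's theorem [16] implies that $\log M(\theta)$ is at least an absolute constant times $\log^{-3}(2\deg\theta)$ whenever $M(\theta)>1$. Inserting this in (2) and letting $P\to\infty$ proves (a). Lehmer's conjecture gives exponential decay in the same way.

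Conversely, suppose $\Delta_n(L)\le e^{-\sigma L}$ for large $L$, and let $M(\theta)>1$. If $\theta$ is not an algebraic integer, then $M(\theta)\ge2$. Otherwise, after passing to a conjugate, we may assume $|\theta|>1$.

Take a real matrix $A$ whose eigenvalues are simple and are the distinct numbers among $\pm\theta,\pm\bar\theta$. Use one sensor with an observable scalar output and $c_1=1$.

Let $g(x)=\sum_lH_lx^{L-l}$. On the plane spanned by the eigenvectors for $\theta$ and $-\theta$, the row $G^1(H)$ is determined by $(g(\theta),g(-\theta))$. Write $g=\sum_{\alpha\in\mathcal A}\alpha g_\alpha$, where each $g_\alpha$ has coefficients in $\{0,1\}$. By Lemma 17 in Appendix B, the pair takes at most $L^\kappa M(\theta)^{2|\mathcal A|L}$ values.

Choose a nonzero null vector in that plane for each value. Lemma 7 gives
$$\Delta_n(L)\ge L^{-\kappa}M(\theta)^{-2|\mathcal A|L}.$$
Letting $L\to\infty$ with $\theta$ fixed yields $\log M(\theta)\ge\sigma/(2|\mathcal A|)$. ∎

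## 5 Comparison of designed and independent coefficients

The code of Theorem 10 has dependent coefficients within each packet. The next result shows what independence can cost.

**Proposition 16.** *Let Assumption 9 hold and let $(S,i)$ attain the minimum in (1). Suppose all coefficients are independent copies of $\xi-\xi'$, where $\xi,\xi'$ are independent with a common, fixed, bounded integer law. Use the first $P$ terms of the resulting sequence as one period. Then almost surely*
$$\liminf_{P\to\infty}\varepsilon_k\ge L^{-\kappa}\exp\big(-(1-c_i/d_S)\,\eta_kL\big).$$

**Proof.** Fix a nonzero $v\in V_S\cap\mathbb K^n$. Each entry of $G^i(H)v$ is the difference of two independent, identically distributed variables. By Lemma 11(a), applied to the support of $\xi$, these take at most $L^\kappa N$ values. By the Cauchy–Schwarz inequality, the entry vanishes with probability at least $(L^\kappa N)^{-1}$.

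The entries are independent, so $p=\mathbb P(G^i(H)v=0)\ge L^{-\kappa}N^{-c_i}$. Counting only the times $t<P$ divisible by $\iota$, the strong law of large numbers gives $\liminf_P\delta_i(v)\ge p/\iota^2$. We conclude as in Lemma 7, using $c_ih_k=(1-c_i/d_S)\eta_k$. ∎

Compared with the best code over an ample alphabet, such a code needs a window that is asymptotically longer by a factor of at least $d_S/(d_S-c_i)$.

## 6 Example

Let $A$ be the companion matrix of $x^n-b$, with integers $n,b\ge2$. Use one sensor with a rational observable output and packet dimension $c<n$. There is one block, with $\iota=d_S=n$, $\mu_1=b$ and $F=x^n-b$. For $\mathcal A=\{-B,\dots,B\}$ with $2B\ge b$, Theorem 10 gives
$$\min\varepsilon_1=L^{O(1)}\left(b^{-cL/(n-c)}+1/P\right).$$

Take $n=2$, $b=4$ and a scalar output, so that the eigenvalues are $\pm2$. The critical loss rate is $4^{-1/(1-\varepsilon_1)}$. Raw measurements have $\varepsilon_1=1/2$, which gives $1/16$, while the ideal value is $1/4$. With the five letters $\{-2,\dots,2\}$ and long periods, the least loss is $4^{-L}L^{O(1)}$. With three letters it is at least $\kappa^{-1}3^{-L}$, by Theorem 14(a). The requirement on $B$ is therefore sharp for this plant.

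Here independent coefficients are suboptimal under every fixed bounded integer law. Let $L$ be even, and write $\sum_lH_lx^{L-l}=g_0(x^2)+xg_1(x^2)$. For the mode $v$ with outputs $1,-1,4,-4,\dots$, we have $G^1(H)v=g_0(4)-g_1(4)$. The two terms are independent, identically distributed, and take $O(2^L)$ values. The proof of Proposition 16 then gives a limiting loss of at least $\kappa^{-1}2^{-L}$.

Finally, replace the eigenvalues by $\pm3/2$. Then $M(\mu_1)=M(9/4)=9$ and $F=4x^2-9$. For $B\ge6$ and long periods, the least loss is $9^{-L}L^{O(1)}$. The denominators of the eigenvalues thus affect the exponent, as well as their moduli.

## 7 Conclusion

With a finite coefficient alphabet, a long period does not recover the ideal unreliability measure of a block that has a narrow pair. The window must grow as well. For rational plants and ample integer alphabets we found the exact exponent of this convergence. For general plants we proved exponential bounds, and showed that their uniformity is equivalent to Lehmer's conjecture.

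We have not determined the exact exponent for smaller alphabets or for non-rational plants. Our results concern the stability condition and do not bound the size of the error covariance.

## Appendix A. Proofs of Lemmas 6 and 8

**Proof of Lemma 6.** Sensors outside $S(v)$ are always blind to $v$. If every packet that is not blind to $v$ is lost, then $\mathcal N_{k,T}$ occurs. This gives the lower bound.

For the upper bound, write $A^{\iota P}=\mu_k^P(\mathrm{Id}+Z)$ on $X_k$. The map $Z$ is nilpotent, with kernel $E_k$. Suppose $u$ witnesses $\mathcal N_{k,T}$. Let $v=Z^ju$ be the last nonzero vector among $u,Zu,\dots$, so that $v\in E_k$ and $j<n$.

Consider a slot $(i,t)$, with $0\le t<\iota P$, that is not blind to $v$. The map
$$s\mapsto G^i(H^i_t)A^t(\mathrm{Id}+Z)^su$$
is a vector polynomial of degree $j$, with nonzero leading coefficient $G^i(H_t^i)A^tv/j!$. It has fewer than $n$ zeros. So fewer than $n$ of the packets $(i,t+s\iota P)$ sent before time $T$ were received.

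This event has probability $O(T^nq_i^{T/(\iota P)})$ as $T\to\infty$. Different slots are independent, and only finitely many sets of slots can arise. Taking a union bound and then $T$-th roots gives the result. ∎

**Proof of Lemma 8.** Fix $i$ and $k$. For $v\in E_k$ let
$$\Pi(v)=\{(H,r)\in\mathcal H_i\times\{0,\dots,\iota-1\}:G^i(H)A^rv=0\}.$$
The common kernel in $E_k$ of the matrices indexed by $\Pi(v)$ contains $v$, and so determines $\Pi(v)$. It is already the common kernel of at most $n$ of them. Hence there are at most $(1+\iota|\mathcal H_i|)^n\le2^{\kappa L}$ different sets $\Pi(v)$.

Let $Y$ count the times $0\le t<P$ with $(H^i_t,t\bmod\iota)\in\Pi(v)$. Both $Y$ and $\beta_i(v)$ depend on $v$ only through $\Pi(v)$. We have $\mathbb E\,2^Y\le(1+\beta_i(v))^P\le4^{P\beta_i(v)}$, so
$$\mathbb P\big(Y\ge2P\beta_i(v)+s\big)\le2^{-s}.$$
Also, $Y=0$ almost surely if $\beta_i(v)=0$.

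Take $s=\kappa L$ and a union bound over $i$, $k$ and the sets $\Pi(v)$. For the times $jP\le t<(j+1)P$, apply the resulting bound to $A^{jP}v$, which has the same value of $\beta_i$. ∎

## Appendix B. Three arithmetic lemmas

For an algebraic number $x$, let $\|x\|$ be the largest modulus of its conjugates. For a vector, take the maximum over its entries. The ring of integers $\mathcal O$ of a number field of degree $D$ is a lattice in $\mathbb R^D$ under the Minkowski embedding. Therefore
$$\#\{x\in\mathcal O:\|x\|\le Y\}\le\kappa Y^D\qquad(Y\ge1).\tag{3}$$

The first lemma is standard; compare [14, Lemma 16].

**Lemma 17.** *Let $\theta\ne0$ be algebraic of degree $D$, and let $\mathcal O$ be the ring of integers of $\mathbb Q(\theta)$. For each $\ell\geq0$ there is $\alpha\neq0$ such that*
$$\alpha\theta^s\in\mathcal O,\qquad\|\alpha\theta^s\|\le\kappa M(\theta)^{\ell/D}\qquad(0\le s\le\ell).$$
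*Consequently, integer polynomials of degree less than $L$, with coefficients bounded by a constant, take at most $L^\kappa M(\theta)^L$ values at $\theta$.*

**Proof.** The denominator ideal $\mathfrak b$ of $\theta$ has norm equal to the absolute value of the leading coefficient of the minimal polynomial. For each embedding $\tau$ put
$$r_\tau=\kappa M(\theta)^{\ell/D}\max(1,|\tau\theta|)^{-\ell}.$$
The product of the $r_\tau$ is $\kappa^D$ times the norm of $\mathfrak b^\ell$. For $\kappa$ large enough, Minkowski's theorem gives a nonzero $\alpha\in\mathfrak b^\ell$ with $|\tau\alpha|\le r_\tau$ for all $\tau$. This proves the first claim. For the second, take $\ell=L$ and apply (3) to the numbers $\alpha g(\theta)$. ∎

From now on we identify polynomials with their coefficient vectors.

**Lemma 18.** *For nonzero $f\in\mathbb Z[x]$, every Gram–Schmidt vector of $f,xf,x^2f,\dots$ has length at least $M(f)$.*

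**Proof.** Each such vector is $fr$ for a monic real polynomial $r$. Landau's inequality gives $\|fr\|_2\ge M(fr)=M(f)M(r)\ge M(f)$. ∎

The last lemma is a finite-alphabet counterpart of a limit theorem of Peters, quoted in [14, Section 1].

**Lemma 19.** *Let $2B+1\ge\|F\|_1$ and $L>\deg F$. There is a set $\mathcal D$ of at least $\kappa^{-1}M(F)^L$ polynomials of degree less than $L$, with coefficients in $\{-B,\dots,B\}$, that are pairwise incongruent modulo $F$.*

**Proof.** Let $W\subset\mathbb R^L$ be the space of real polynomial multiples of $F$. By Gauss's lemma, $\Lambda=W\cap\mathbb Z^L$ has the basis $x^jF$, $0\le j<L-\deg F$. Lemma 18 gives $\det\Lambda\ge M(F)^{L-\deg F}$.

The orthogonal projection of $\mathbb Z^L$ onto $W^\perp$ is a lattice of the fixed rank $\deg F$, with covolume $1/\det\Lambda$. A symmetric convex body in dimension $r$ contains at least $2^{-r}\cdot\text{volume}/\text{covolume}$ lattice points, by van der Corput's theorem. So the projected lattice has at least $\kappa^{-1}M(F)^L$ points $u$ with $\|u\|_2<1/2$.

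Each such $u$ is the projection of an integer vector $u+Fp$, where $p$ is a real polynomial. Round the coefficients of $p$ to the nearest integers to obtain $\bar p$. Then $u+F(p-\bar p)$ is an integer vector with the same projection. Its entries have modulus less than $(1+\|F\|_1)/2\le B+1$. Distinct points $u$ give distinct classes modulo $F$. ∎

## Appendix C. Proof of Lemma 11

Let $D=[\mathbb K:\mathbb Q]$, and let $\mathcal O$ be the ring of integers of $\mathbb K$. For a subspace $W\subset\mathbb K^d$, let $\det W$ be the covolume of the lattice $W\cap\mathcal O^d$ under the Minkowski embedding, with $\det\{0\}=1$. We use two published results.

- **Siegel's lemma** [17, Section 2.9]. Suppose $c<d$ and $R\ge1$. A $c\times d$ matrix over $\mathcal O$ whose entries satisfy $\|\cdot\|\le R$ has a nonzero null vector $u\in\mathcal O^d$ with $\|u\|\le\kappa R^{c/(d-c)}$.
- **Schmidt's bound** [18]. For $T\ge1$, at most $\kappa T^d$ subspaces of $\mathbb K^d$ have $\det W\le T$. In particular, $\det W\ge\kappa^{-1}$. (Schmidt counts subspaces by their height, and shows that it equals $\det W$ up to a factor depending only on $\mathbb K$ and $\dim W$.)

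**Step 1: integer coordinates.** Let the columns of $U\in\mathbb K^{n\times d}$ be a basis of $V$. Scale $U$ so that $C^iA^rU$ has entries in $\mathcal O$ for $0\le r<\iota$. Note that $A^{s\iota+r}U=\mu_k^sA^rU$.

Take $\alpha$ from Lemma 17, with $\theta=\mu_k$ and $\ell=\lfloor L/\iota\rfloor$. Let $\mathcal X$ be the set of all rows of the matrices $\alpha G^i(H)U$, $H\in\mathcal H_i$. Then
$$\mathcal X\subset\mathcal O^d,\qquad\|x\|\le R:=\kappa LN^{1/D}\quad(x\in\mathcal X).\tag{4}$$

Part (a) follows from (3), on choosing a basis that begins with a multiple of $v$. For (b), take all vectors $Uu$ with $0\ne u\in\mathcal O^d$ and $\|u\|\le\kappa R^{c/(d-c)}$. They contain the required null vectors by Siegel's lemma. By (3), their number is at most $\kappa R^{Dcd/(d-c)}\le L^\kappa N^{cd/(d-c)}$.

**Step 2: a nearly uniform law on rows.** Put $m=m_i$, and let $C_1,\dots,C_m$ be the rows of $C^i$. A row of $H$ is an $m$-tuple of polynomials $g_j$ of degree less than $L$. The corresponding row of $G^i(H)$ is $\sum_jC_jg_j(A)$. Define $\pi_i$ by drawing all $cm$ polynomials independently and uniformly from the set $\mathcal D$ of Lemma 19.

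For each irreducible factor $f$ of $F$, let $e_f$ be the number of its roots in block $k$. Choose a root $\lambda_f$ of $f$, lying in the block if $e_f>0$. Put $d_f=\dim\big(V\cap\ker(A-\lambda_f\mathrm{Id})\big)$, so that $d_f=0$ when $e_f=0$.

Suppose $e_f>0$. All roots of $f$ are eigenvalues of the rational matrix $A$. Those in the block are the roots with $\iota$-th power $\mu_k$, and these are exactly the conjugates of $\lambda_f$ over $\mathbb K$. Hence $e_f=[\mathbb Q(\lambda_f):\mathbb K]$. The Weil height $\log M(\theta)/\deg\theta$ is multiplied by $\iota$ when $\theta$ is raised to the power $\iota$. Therefore
$$\log M(f)=e_fh_k.\tag{5}$$
The restriction of $A$ to $V$ is diagonalizable, and its characteristic polynomial lies in $\mathbb K[x]$. So $d=\sum_fe_fd_f$, and (5) gives $\prod_fM(f)^{d_fL}=N^d$.

A tuple in $\mathcal D^m$ is determined by the values $g_j(\lambda_f)$. On $V\cap\ker(A-\lambda_f\mathrm{Id})$, the row acts as $\sum_jg_j(\lambda_f)C_j$. Since $V$ is visible, the $C_j$ span the dual of this space. Fixing the restriction of the row to $V$ thus determines a fixed set of $d_f$ of the values $g_j(\lambda_f)$ from the other $m-d_f$.

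By Lemma 17, at most $L^\kappa\prod_fM(f)^{(m-d_f)L}$ tuples have a given restriction. Divide by $|\mathcal D|^m\ge\kappa^{-1}\prod_fM(f)^{mL}$. A random row $x$ of $\alpha G^i(H)U$ then satisfies
$$\max_{x_0}\mathbb P(x=x_0)\le L^\kappa N^{-d}.\tag{6}$$

**Step 3: the probability of a subspace.** Let $\mathcal W$ be the family of proper subspaces of $\mathbb K^d$ spanned by subsets of $\mathcal X$, including $\{0\}$. Let $W\in\mathcal W$ have dimension $w\ge1$.

Multiply a basis of $W$ taken from $\mathcal X$ by a fixed integral basis of $\mathcal O$. By (4), this gives $Dw$ independent vectors of the lattice $W\cap\mathcal O^d$, each of length at most $\kappa R$. The lattice therefore has a fundamental domain of diameter at most $\kappa R$. Comparing volumes gives
$$|\mathcal X\cap W|\le\kappa R^{Dw}/\det W.$$
This also holds for $w=0$. Since $w\le d-1$, (6) yields
$$\mathbb P(x\in W)\le\frac{L^\kappa}{N\det W}\qquad(W\in\mathcal W).\tag{7}$$

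**Step 4: removal of bad matrices.** First let $c\ge d$. Let $\mathcal B_V$ be the event that $G^i(H)U$ has rank less than $d$. On this event, one of the first $d$ rows lies in the span of its predecessors. By (7), $\pi_i(\mathcal B_V)\le L^\kappa/N\le1/L$ for large $L$. Outside $\mathcal B_V$, no nonzero vector of $V$ is a null vector.

Now let $c<d$. Let $\mathcal B_V$ be the event that all $c$ rows lie in some $W\in\mathcal W$ with $\det W\le T$. Summing Schmidt's bound over dyadic ranges gives
$$\sum_{\det W\le T}(\det W)^{-c}\le\kappa T^{d-c}\qquad(T\ge1).$$
By (7) and the independence of the rows, $\pi_i(\mathcal B_V)\le L^{\kappa_1}N^{-c}T^{d-c}$ for a constant $\kappa_1$. Define $T$ by
$$T^{d-c}=N^cL^{-\kappa_1-1}.$$
For large $L$ we have $T\ge1$, and so $\pi_i(\mathcal B_V)\le1/L$.

Finally let $v=Uu$, with $0\ne u\in\mathbb C^d$. Let $W_u$ be the $\mathbb K$-span of $\{x\in\mathcal X:xu=0\}$. All its elements annihilate $u$, so it is proper and belongs to $\mathcal W$. If $G^i(H)v=0$, then all the rows lie in $W_u$.

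When $\det W_u\le T$, this forces $H\in\mathcal B_V$. When $\det W_u>T$, (7) bounds its probability by
$$L^\kappa(NT)^{-c}\le L^\kappa N^{-c-c^2/(d-c)}=L^\kappa N^{-cd/(d-c)}.$$
This proves (c). ∎

## Appendix D. Proof of Lemma 13

After an affine change we may assume $\xi_l\in\{0,1\}$. Let $\rho$ be the supremum to be bounded. Put $\ell=L-n+1$ and
$$\vartheta(M)=\sum_{u\in\mathbb Z}e^{-2M^2u^2},\qquad\vartheta(\infty)=1.$$
Let $\zeta\in\mathbb Z^\ell$ have the law $\mathbb P(\zeta=g)=e^{-2\|g\|_2^2}/\vartheta(1)^\ell$.

For a subgroup $\Lambda\subset\mathbb Z^\ell$, let $\Lambda^\perp$ be its annihilator in $(\mathbb R/\mathbb Z)^\ell$, with Haar probability measure. Then
$$\mathbf 1_\Lambda(g)=\int_{\Lambda^\perp}\cos(2\pi\,\omega\cdot g)\,d\omega.\tag{8}$$

**Step 1: comparison with $\zeta$.** For $|s|\le1/2$, Poisson summation gives
$$\mathbb E\cos(2\pi s\zeta_0)=\frac{\sum_je^{-\pi^2(s+j)^2/2}}{\sum_je^{-\pi^2j^2/2}}\ge e^{-\pi^2s^2/2}\ge\cos\pi s.$$
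The first inequality follows by pairing $j$ with $-j$. The last expression is the modulus of the characteristic function of $\xi_0$ at $2\pi s$. By (8), a vector of $\ell$ fair bits therefore lies in any given coset of $\Lambda$ with probability at most $\mathbb P(\zeta\in\Lambda)$.

For $0\le j<n$, put
$$\Lambda_j=\Big\{g\in\mathbb Z^\ell:\sum_{l=0}^{\ell-1}g_ly_{l+j}=0\Big\}.$$
Conditioning on the bits outside positions $j,\dots,j+\ell-1$ gives $\rho\le\mathbb P(\zeta\in\Lambda_j)$.

**Step 2: positive correlation.** Any two subgroups are positively correlated under $\zeta$. This is due to Regev and Stephens-Davidowitz [15], and we include the short argument.

Let $\zeta'$ be an independent copy of $\zeta$. For $\omega,\omega'\in\mathbb R^\ell$, put $\psi(g)=\sin(\pi\omega\cdot g)\sin(\pi\omega'\cdot g)$. Then
$$\operatorname{Cov}\big(\cos2\pi\omega\cdot\zeta,\ \cos2\pi\omega'\cdot\zeta\big)=2\,\mathbb E\big[\psi(\zeta+\zeta')\,\psi(\zeta-\zeta')\big].$$
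Given their common class modulo $2\mathbb Z^\ell$, the vectors $\zeta+\zeta'$ and $\zeta-\zeta'$ are independent and identically distributed. So the covariance is nonnegative, and integrating by means of (8) proves the claim. By induction,
$$\rho^n\le\mathbb P\Big(\zeta\in\bigcap_{j<n}\Lambda_j\Big).$$

**Step 3: the intersection.** A polynomial $g$ in the intersection satisfies $\sum_rb_rg(\lambda_r)\lambda_r^j=0$ for $0\le j<n$. The Vandermonde determinant gives $g(\lambda_1)=0$.

The group $\Lambda=\{g\in\mathbb Z^\ell:g(\lambda_1)=0\}$ is trivial if $M_L(\lambda_1)=\infty$. If it is nontrivial, it has a basis $f,xf,\dots$, where $f$ is the minimal polynomial of $\lambda_1$. By Lemma 18, the Gram–Schmidt lengths $t_j$ of this basis are at least $M(\lambda_1)$. In Gram–Schmidt coordinates,
$$\Big\|\sum_ju_jx^jf\Big\|_2^2=\sum_jt_j^2(u_j+r_j)^2,$$
where $r_j$ depends only on $u_{j+1},u_{j+2},\dots$.

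Poisson summation shows that $\sum_{u\in\mathbb Z}e^{-2t^2(u+r)^2}\le\vartheta(t)$ for every real $r$. Summing over $u_0,u_1,\dots$ in turn, we obtain in all cases
$$\rho^n\le\mathbb P(\zeta\in\Lambda)\le\left(\frac{\vartheta(M_L(\lambda_1))}{\vartheta(1)}\right)^{\ell}.$$

**Step 4: the constant.** We have $1.27<\vartheta(1)<1.28$ and $\vartheta(\sqrt2)<1.037$. For $1\le M\le\sqrt2$,
$$-\frac{d\log\vartheta}{d\log M}\ge\frac{8M^2e^{-2M^2}}{\vartheta(1)}\ge\frac{16e^{-4}}{1.28}>\frac15.$$
For $M\ge\sqrt2$, we have $\vartheta(1)/\vartheta(M)>1.27/1.037>e^{1/5}$. Hence $\log(\vartheta(1)/\vartheta(M))\ge\frac15\min\{1,\log M\}$ for all $M\ge1$, and the lemma follows. ∎
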